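\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\let\epsilon\varepsilon
\newcommand{\ma}{\mathsf{Max}}
\newcommand{\mi}{\mathsf{Min}}
\newcommand{\rwd}{\mathsf{rwd}}
\newcommand{\MeanInf}{\mathsf{MeanInf}}
\newcommand{\MeanSup}{\mathsf{MeanSup}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ipar}[1]{\smallskip\noindent{\em #1}}
\newcommand{\bpar}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\sloppy

\title{\bf A Short Proof of coNP-Completeness for Generalized Mean-Payoff
Stochastic Games under Finite-Memory Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perfect-information stochastic games model a controller that faces both an
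adversary and chance. In a generalized mean-payoff objective, the controller must
keep several long-run averages nonnegative at once. Chatterjee and Doyen showed
that it is coNP-complete to decide whether a randomized finite-memory strategy,
which observes states and actions, can ensure such an objective with a given
probability. Their proof goes through subgame-perfect strategies, general theorems
on games with tail objectives, and an induction over games. We give a direct proof
that needs none of these. We take a minimal solution of a system of linear
inequalities that bounds the winning probability from above, and we attain the
bound by interleaving one response to each memoryless strategy of the adversary.
For every Borel objective that is prefix-independent and closed under shuffling,
this gives determinacy under finite-memory strategies and optimal strategies for
both players. The only background is textbook probability and linear programming.
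\end{abstract}

\section{Introduction}

A reactive controller often has to meet several quantitative requirements, such as
bounds on average latency and on average power, in an environment that is partly
hostile and partly random. To be implemented, it should also have finitely many
states. This paper is about deciding whether such a controller exists.

\ipar{Games and objectives.}
Two players, $\ma$ and $\mi$, share the states of a finite system. The owner of
the current state picks an action, which both players see, and the action
determines the distribution of the next state. Every state carries a vector of
rewards. Player~$\ma$ meets the \emph{generalized mean-payoff objective} if the
long-run average reward (taken as $\liminf$, or as $\limsup$) is nonnegative in
every dimension.

\ipar{Computational questions.}
Let $\ma$ be restricted to randomized finite-memory strategies. The \emph{value
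problem} asks whether the supremum of the probabilities she can guarantee is at
least a given~$\lambda$. The \emph{value-strategy problem} asks whether a single
strategy guarantees~$\lambda$. Its case $\lambda=1$ is the \emph{almost-sure
problem}.

\ipar{Previous results.}
For games without chance, coNP-completeness is due to Velner et al.~\cite{V15}.
Chatterjee and Doyen~\cite[Theorem~5]{CD16} proved it for stochastic games. The
difficult part is that $\mi$ has an optimal memoryless strategy against
finite-memory strategies, and their argument has three layers.
\begin{compactenum}
\item Results on tail objectives~\cite{Cha07,GH10} give $\ma$ a strategy that is
optimal among finite-memory strategies.
\item Repeated modification of its transducer makes this strategy subgame-perfect.
\item An induction on the number of states of $\mi$ merges subgame-perfect
strategies of smaller games. For the technical steps they refer to Gimbert and
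Kelmendi~\cite{GK}.
\end{compactenum}
We know of no other proof. In particular, the finite-memory transfer theorem
of~\cite{GK}, studied further by Dantam and Mayr~\cite{DM26}, assumes that finite
memory is optimal or $\epsilon$-optimal in Markov decision processes (MDPs). For
our objectives this fails already in graphs~\cite{V15}.

\ipar{Our contributions.}
We give self-contained proofs of the following results of~\cite{CD16}
(Theorems~1, 4 and~5 there). Actions are observed throughout, and
Remark~\ref{rem:visible} shows that the first result needs this.
\begin{compactenum}
\item Let $\ma$ be restricted to finite memory. For prefix-independent
shuffle-closed Borel objectives, and for both generalized mean-payoff objectives,
the game is determined, $\ma$ has an optimal strategy, and $\mi$ has an optimal
strategy that is pure and memoryless (Theorems~\ref{thm:half} and~\ref{thm:mp}).
\item For both generalized mean-payoff objectives, with the dimension part of the
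input, the value and value-strategy problems are coNP-complete, whether $\mi$ has
finite or infinite memory (Theorem~\ref{thm:conp}).
\end{compactenum}
The separate results of~\cite{CD16} on the size of the memory, and on
infinite-memory strategies of $\ma$, are not treated here.

\ipar{Key technical insights.}
We do not start from the value of the game or from optimal strategies. We start
from the coNP certificate, and we work in a single game.
\begin{compactitem}
\item A certificate is a memoryless strategy of $\mi$ with a function~$v$ that
bounds the winning probability for an evident reason. We choose one that minimizes
$\sum_s v(s)$. Then, against every memoryless strategy of $\mi$, player~$\ma$ can
almost surely either win or reach a zero of~$v$, without ever decreasing $v$ in
expectation. Otherwise $v$ could be lowered on a set of states.
\item A finite automaton splits every play into threads, each consistent with one
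memoryless strategy of $\mi$. Player~$\ma$ answers each thread separately. Only
events of probability zero have to be transferred from the threads to the play,
which is why subgame perfection is not needed. The quantitative bound comes
from~$v$ alone.
\end{compactitem}

\ipar{Related works.}
Splitting a play according to the choices of the opponent is the idea behind edge
induction~\cite{GZ05,Kop06,GK,CD16}, and our automaton is that construction
unfolded over all states of~$\mi$. Related interleavings appear
in~\cite{BB15,LR18} and, for almost-sure winning, in~\cite{MSTW21}. The lowering
step is a form of strategy improvement inside a value class, as in~\cite{CH06}.
Deriving optimality from value-preserving moves and an almost-sure property is a
known principle~\cite{GH10,BBL23}. Certificates made of a memoryless strategy and
an upper potential also occur in~\cite{YT26}, for Streett objectives under sure
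constraints, where the strategy is found by splitting games. The algorithm for
MDPs is that of Kosaraju and Sullivan~\cite{KS88}, as adapted in~\cite{CD16}, and
the hardness reduction follows~\cite{V15}. We include both with proofs. Our
contribution is the argument of Section~\ref{sec:half}, which replaces all three
layers above.

\section{Definitions}\label{sec:def}

\bpar{Games.}
A \emph{stochastic game} consists of a finite set $S=S_{\ma}\uplus S_{\mi}$ of
states, a finite nonempty set $A$ of actions, and a function
$\delta:S\times A\to\Delta(S)$, where $\Delta(X)$ is the set of probability
distributions on~$X$. A pair $(s,a)\in S\times A$ is a \emph{move} with
\emph{source}~$s$. For $u:S\to\mathbb R$ we write
\[
u(s,a)=\sum_{t\in S}\delta(s,a)(t)\cdot u(t).
\]

\bpar{Plays and strategies.}
A \emph{play} is a sequence $s_0a_0s_1a_1\dots$, and its \emph{step}~$n$ is
$(s_n,a_n,s_{n+1})$. A \emph{history} is a finite prefix that ends in a state. A
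\emph{strategy} of a player maps each history ending in one of that player's
states to a distribution on~$A$. It has \emph{finite memory} if the distribution
at time~$n$ is a function of $(s_n,m_n)$, where $m_n$ ranges over a finite
set~$M$, the value $m_0$ is fixed, and $m_{n+1}$ is a function of $(m_n,s_n,a_n)$.
Strategies $\sigma$ of $\ma$ and $\eta$ of $\mi$ and an initial state $s$ define a
probability measure $\PP^{\sigma,\eta}_s$ on plays.

A \emph{memoryless} strategy of $\mi$ is a map $\tau:S_{\mi}\to A$, so it is pure.
The moves that it allows are
\[
E_\tau=(S_{\ma}\times A)\cup\{(s,\tau(s))\mid s\in S_{\mi}\}.
\]
We write $\Sigma^{FM}$ for the finite-memory strategies of $\ma$, and
$\Pi^{PM}\subseteq\Pi^{FM}\subseteq\Pi$ for the memoryless, finite-memory and
arbitrary strategies of~$\mi$.

\bpar{Objectives.}
An \emph{objective} is a Borel set $\Omega\subseteq S^\omega$. A play satisfies it
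if its sequence of states belongs to~$\Omega$. The objective is
\emph{prefix-independent} if adding or deleting a finite prefix never affects
membership. It is \emph{shuffle-closed} if every interleaving of two (and hence of
finitely many) sequences of $\Omega$ lies in~$\Omega$. Given
$\rwd:S\to\mathbb Q^k$, the objective $\MeanInf$ requires
\[
\liminf_{n\to\infty}\frac1n\sum_{i<n}\rwd_j(s_i)\ge0\qquad\text{for }j=1,\dots,k,
\]
and $\MeanSup$ requires the same with $\limsup$.

\bpar{Value problems.}
The input is a game, a reward function, a state $s$ and a threshold $\lambda$,
with all numbers rational and written in binary. Let $\Pi'$ be $\Pi^{FM}$
or~$\Pi$. The \emph{value problem} asks whether
$\sup_{\sigma\in\Sigma^{FM}}\inf_{\eta\in\Pi'}\PP^{\sigma,\eta}_s(\Omega)\ge\lambda$.
The \emph{value-strategy problem} asks whether
$\inf_{\eta\in\Pi'}\PP^{\sigma,\eta}_s(\Omega)\ge\lambda$ for some
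$\sigma\in\Sigma^{FM}$.

\bpar{Bottom components.}
A set $E$ of moves defines a graph on $S$, with an edge from $s$ to $t$ if
$\delta(s,a)(t)>0$ for some $(s,a)\in E$. A \emph{bottom component} of $E$ is a
strongly connected component that no edge leaves. A state with no move in $E$
counts as one. We use the \emph{maximum principle}: if $u(s,a)\ge u(s)$ for all
$(s,a)\in E$, then $u$ is constant on each bottom component. Indeed, if a state
maximizes $u$ in the component, so do all its successors. Replacing $u$ by $-u$
gives the same conclusion for the reverse inequality.

\bpar{Markov chains.}
Under $\sigma\in\Sigma^{FM}$ and $\tau\in\Pi^{PM}$, the pairs $(s_n,m_n)$ form a
Markov chain on $S\times M$. We use three standard facts about finite chains.
\begin{compactenum}[(F1)]
\item Almost surely the chain enters a closed recurrent set and visits all its
elements.
\item In a closed recurrent set, the average of a reward function converges almost
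surely to its mean under the unique stationary distribution, which has full
support.
\item In a closed recurrent set, a prefix-independent event has probability~$1$
from all elements or probability~$0$ from all elements.
\end{compactenum}
For (F1) and (F2) see~\cite{Nor97}. For (F3), the probability is a constant~$c$ on
the set, by the maximum principle. Conditioning on a finite prefix therefore does
not change it. So the event is independent of itself, and $c=c^2$.

\begin{remark}[Actions are observed]\label{rem:visible}
Histories are written in~\cite{CD16} as sequences of states, but the proof of
Theorem~1 there lets $\ma$ react to the actions of~$\mi$. We make this explicit,
because that theorem fails if the actions are hidden.

To see this, let $\mi$ have actions $a,b$ in a state~$q$. They lead to $x^+$ with
probability $\frac34$ and $\frac14$ respectively, and to $x^-$ otherwise. From
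there $\ma$ chooses $y^+$ or $y^-$, and the play returns to~$q$. The rewards are
$(0,0)$ in~$q$, $\pm(2,-2)$ in $x^\pm$, and $\pm(1,-1)$ in $y^\pm$. Player~$\ma$
wins almost surely against each of the two memoryless strategies. If her finite
memory reads only states, however, these two strategies give chains with the same
closed recurrent sets. Such a set wins against $a$ only if it avoids~$y^+$, and
against $b$ only if it avoids~$y^-$. So $\mi$ can wait until one is entered and
then make her lose almost surely.

Whether $\ma$ remembers her \emph{own} actions does not matter: all proofs below
hold under either convention. In particular they cover state-based strategies on
game graphs with probabilistic vertices, where the choice of $\mi$ is the next
vertex.
\end{remark}

\section{Half-Memoryless Result via Minimal Certificates}\label{sec:half}

In this section we fix a game and a prefix-independent shuffle-closed
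objective~$\Omega$.

\ipar{Key steps of the proof.}
Lemma~\ref{lem:sound} shows that certificates give upper bounds.
Lemmas~\ref{lem:lower} and~\ref{lem:response} obtain from a minimal certificate a
response to each memoryless strategy. Lemmas~\ref{lem:threads} and~\ref{lem:null}
combine the responses into one strategy.

\ipar{Good sets.}
Let $\tau\in\Pi^{PM}$. A set $C\subseteq S$ is \emph{$\tau$-good} if, for some
$\sigma\in\Sigma^{FM}$, the chain of $\sigma$ and $\tau$ has a closed recurrent
set $R\subseteq S\times M$ that projects onto~$C$ and in which $\Omega$ has
probability~$1$. Let $W_\tau$ be the union of the $\tau$-good sets. The moves
played with positive probability in $R$ form a subset of $E_\tau$ that has $C$ as
a bottom component. The definition and the maximum principle give two properties.
\begin{compactenum}[(G1)]
\item Whether $C$ is $\tau$-good depends only on the restriction of $\tau$ to~$C$.
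\item If $u(s,a)\le u(s)$ for all $(s,a)\in E_\tau$, then $u$ is constant on every
$\tau$-good set.
\end{compactenum}

\ipar{Certificates.}
A \emph{certificate} is a pair $(\pi,v)$ with $\pi\in\Pi^{PM}$ and $v:S\to[0,1]$
such that
\begin{compactenum}[(C1)]
\item $v(s,a)\le v(s)$ for all $(s,a)\in E_\pi$, and
\item $v(s)=1$ for all $s\in W_\pi$.
\end{compactenum}

\begin{lemma}\label{lem:sound}
If $(\pi,v)$ is a certificate, then $\PP^{\sigma,\pi}_s(\Omega)\le v(s)$ for all
$\sigma\in\Sigma^{FM}$ and $s\in S$.
\end{lemma}

\begin{proof}
Let $p_n$ be the probability that at time $n$ the chain is in a closed recurrent
set where $\Omega$ has probability~$1$. By (F1) and (F3), $p_n$ tends to
$\PP^{\sigma,\pi}_s(\Omega)$. By (C2) and (C1), $p_n\le\EE[v(s_n)]\le v(s)$.
\end{proof}

\ipar{A minimal certificate.}
For each of the finitely many $\pi$, the functions $v$ that form a certificate
with $\pi$ make up a compact set, which contains the constant~$1$. We can
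therefore fix, for the rest of the section, a certificate $(\pi,v)$ that minimizes
$\sum_s v(s)$ among all certificates. Let $Z=\{s\mid v(s)=0\}$, and call a move
$(s,a)$ \emph{safe} if $v(s,a)\ge v(s)$.

\begin{lemma}\label{lem:lower}
Let $\tau\in\Pi^{PM}$, and let $T$ be a bottom component of the set of safe moves
in $E_\tau$. Then $T\subseteq Z$ or $T$ contains a $\tau$-good set.
\end{lemma}

\begin{proof}
By the maximum principle, $v$ equals a constant $c$ on~$T$. Suppose that $c>0$ and
that $T$ contains no $\tau$-good set. Let $\pi'$ agree with $\tau$ on $T$ and with
$\pi$ elsewhere, and let $v_\epsilon=v-\epsilon\one_T$. For all sufficiently small
$\epsilon\ge0$, the function $v_\epsilon$ takes values in $[0,1]$, and every
$(s,a)\in E_{\pi'}$ satisfies $v_\epsilon(s,a)\le v_\epsilon(s)$:
\begin{compactitem}
\item if $s\notin T$, then $v_\epsilon(s,a)\le v(s,a)\le v(s)=v_\epsilon(s)$ by
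(C1);
\item if $s\in T$ and the move is safe, then it stays in $T$, so both sides equal
$c-\epsilon$;
\item if $s\in T$ and the move is not safe, then the inequality is strict at
$\epsilon=0$.
\end{compactitem}
Fix such an $\epsilon>0$, and let $C$ be $\pi'$-good. By (G2), both $v_0$ and
$v_\epsilon$ are constant on~$C$. Hence $C$ is contained in $T$ or disjoint
from~$T$. In the first case $C$ would be $\tau$-good by (G1), which we excluded.
So $C$ is disjoint from $T$, it is $\pi$-good by (G1), and $v_\epsilon=v=1$
on~$C$. Thus $(\pi',v_\epsilon)$ is a certificate with a smaller sum, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:response}
All moves from states of $\mi$ are safe. For every $\tau\in\Pi^{PM}$ there is a
strategy $\sigma_\tau\in\Sigma^{FM}$ that plays only safe moves and such that,
under $\sigma_\tau$ and $\tau$ and from every state, the play almost surely visits
$Z$ or satisfies~$\Omega$.
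\end{lemma}

\begin{proof}
Suppose that a state $s$ has no safe move in $E_\tau$. Then $v(s)>0$, and
Lemma~\ref{lem:lower} with $T=\{s\}$ shows that $\{s\}$ is $\tau$-good. So some
move of $E_\tau$ stays in $s$ with probability~$1$. That move is safe, a
contradiction. Hence every state has a safe move in $E_\tau$. As $\tau$ is
arbitrary, all moves of $\mi$ are safe.

In each bottom component $T\not\subseteq Z$ of the safe moves in $E_\tau$, choose
a $\tau$-good set~$C$, with witnesses $\sigma$ and~$R$. The strategy $\sigma_\tau$
picks a safe move uniformly at random until the play is in a state $s$ of a chosen
set. From then on it follows the corresponding~$\sigma$, started with a memory
value $m$ such that $(s,m)\in R$. The moves played in $R$ are safe, because they
stay in $C$ and $v$ is constant on~$T$. If $R$ is ever left, which has probability
zero against~$\tau$, the strategy plays any safe move.

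By (F1), the first phase almost surely reaches $Z$ or a chosen set. Once a chosen
set is reached, $\Omega$ holds almost surely.
\end{proof}

\ipar{Splitting a play into threads.}
Let $S_{\mi}=\{q_1,\dots,q_d\}$, and identify $\tau\in\Pi^{PM}$ with the word
$\tau(q_1)\cdots\tau(q_d)$. These words are the leaves of the tree of all words
over $A$ of length at most~$d$. Each inner node holds a \emph{pointer} to one of
its children, set arbitrarily at the start. Following the pointers from the root
gives the \emph{active branch}, which ends in the \emph{active leaf}. There is a
single update rule:
\begin{quote}
When $\mi$ plays $a$ in $q_i$, the node $w$ of length $i-1$ on the active branch
sets its pointer to~$wa$.
\end{quote}
Step $n$ of the play is \emph{assigned} to the leaf that is active after the
update, if any, caused by $(s_n,a_n)$.

\begin{lemma}\label{lem:threads}
In every play, the steps assigned to a leaf $\tau$ use only moves of $E_\tau$, and
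each of them after the first starts in the state where the previous one ended.
\end{lemma}

\begin{proof}
After $\mi$ plays $a$ in $q_i$, the $i$-th letter of the active leaf is~$a$. This
gives the first claim.

For the second, let $n<n'$ be consecutive times assigned to~$\tau$. We may assume
$n'>n+1$. Then $s_{n+1}=q_i$ for some~$i$, and at time $n+1$ the prefix $w$ of
$\tau$ of length $i-1$ turns its pointer away from the prefix $w'$ of length~$i$.
At that moment the pointers from $w'$ downwards lead to~$\tau$. Only pointers on
the active branch ever change. So, as long as $w$ does not point to~$w'$, the
subtree of $w'$ is frozen and $\tau$ is inactive. When $w$ first points to $w'$
again, the play is in $q_i$ and $w$ is on the active branch, so $\tau$ becomes
active at once. This time is therefore $n'$, and $s_{n'}=q_i=s_{n+1}$.
\end{proof}

The steps assigned to $\tau$, if there are any, thus form a history or a play. We
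call it the \emph{thread} of~$\tau$.

\ipar{The strategy of $\ma$.}
The strategy $\sigma^*$ stores the pointers and, for each leaf $\tau$, a memory
value of $\sigma_\tau$. This value is updated only on the steps assigned
to~$\tau$. In a state of $\ma$, the strategy plays as $\sigma_\tau$ for the active
leaf~$\tau$. In other words it plays $\sigma_\tau(h)$, where $h$ is the thread of
$\tau$ so far, or just the current state if that thread is still empty. The
strategy $\sigma^*$ has finite memory and plays only safe moves.

\begin{lemma}\label{lem:null}
Let $\eta\in\Pi$ and $s\in S$. Under $\PP=\PP^{\sigma^*,\eta}_s$, almost surely
every infinite thread visits $Z$ or satisfies~$\Omega$.
\end{lemma}

\begin{proof}
Fix a leaf $\tau$, and let $\mu=\sum_{t\in S}\PP^{\sigma_\tau,\tau}_t$. For a
history $h$, let $\mu(h)$ be the measure of the cylinder of plays that begin
with~$h$. We show by induction on $h$ that
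\begin{equation}\label{eq:dom}
\PP(\text{the thread of $\tau$ begins with }h)\le\mu(h).
\end{equation}
If $h$ is a single state, then $\mu(h)=1$. Now assume \eqref{eq:dom} for a history
$h$ that ends in~$t$, and consider $hat'$. We have $\mu(hat')=\theta\cdot\mu(h)$,
where
\[
\theta=\begin{cases}
\sigma_\tau(h)(a)\cdot\delta(t,a)(t')&\text{if }t\in S_{\ma},\\
\one_{a=\tau(t)}\cdot\delta(t,a)(t')&\text{if }t\in S_{\mi}.
\end{cases}
\]
Let $B_n$ be the event that $s_n=t$, that step $n$ is assigned to $\tau$, and that
the earlier steps assigned to $\tau$ are exactly the steps of~$h$. These events
are disjoint, and each implies that the thread begins with~$h$. So
$\sum_n\PP(B_n)\le\mu(h)$.

If $t\in S_{\ma}$, then $B_n$ is decided before $a_n$ is drawn, and on $B_n$ this
action is drawn from $\sigma_\tau(h)$. If $t\in S_{\mi}$, then $B_n$ is decided
before $s_{n+1}$ is drawn, and it implies $a_n=\tau(t)$. In both cases, given
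$B_n$, we have $(a_n,s_{n+1})=(a,t')$ with probability~$\theta$. Summing over $n$
gives \eqref{eq:dom} for $hat'$.

By Lemma~\ref{lem:response}, the plays that avoid $Z$ and violate $\Omega$ form a
$\mu$-null set. It can therefore be covered by countably many cylinders of
arbitrarily small total $\mu$-measure. By \eqref{eq:dom}, the thread of $\tau$
lies in this set with probability~$0$.
\end{proof}

\begin{theorem}\label{thm:half}
In every stochastic game with a prefix-independent shuffle-closed
objective~$\Omega$, there are $v:S\to[0,1]$, $\pi\in\Pi^{PM}$ and
$\sigma^*\in\Sigma^{FM}$ such that
\begin{equation}\label{eq:saddle}
\PP^{\sigma,\pi}_s(\Omega)\le v(s)\le\PP^{\sigma^*,\eta}_s(\Omega)
\qquad\text{for all }s\in S,\ \sigma\in\Sigma^{FM},\ \eta\in\Pi.
\end{equation}
Hence, for each $\Pi'\in\{\Pi^{PM},\Pi^{FM},\Pi\}$,
\[
\sup_{\sigma\in\Sigma^{FM}}\inf_{\eta\in\Pi'}\PP^{\sigma,\eta}_s(\Omega)
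=v(s)=
\inf_{\eta\in\Pi'}\sup_{\sigma\in\Sigma^{FM}}\PP^{\sigma,\eta}_s(\Omega),
\]
and $\sigma^*$ and $\pi$ attain this value.
\end{theorem}

\begin{proof}
Take the minimal certificate $(\pi,v)$ and the strategy $\sigma^*$ above. The left
inequality of \eqref{eq:saddle} is Lemma~\ref{lem:sound}.

Under $\sigma^*$ and $\eta$ all moves are safe, so $v(s_n)$ is a submartingale.
Let $N\le\infty$ be the time of the first visit to~$Z$. For every~$n$,
\[
v(s)\le\EE\big[v(s_{\min(n,N)})\big]\le\PP^{\sigma^*,\eta}_s(N>n).
\]
So the play avoids $Z$ with probability at least $v(s)$. On that event, by
Lemma~\ref{lem:null}, almost surely all infinite threads satisfy~$\Omega$. There
are finitely many threads. Once the finite ones have ended, the sequence of states
is an interleaving of suffixes of the infinite ones, with $s_n$ counted in the
thread of step~$n$. Since $\Omega$ is prefix-independent and shuffle-closed, the
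play satisfies~$\Omega$. This proves the right inequality.
\end{proof}

\section{Generalized Mean-Payoff Objectives under Finite Memory}\label{sec:mp}

We first check that Theorem~\ref{thm:half} applies. We then show that certificates
can be verified in polynomial time.

\begin{theorem}\label{thm:mp}
The conclusions of Theorem~\ref{thm:half} hold for $\MeanInf$ and for $\MeanSup$,
with the same $v$, $\pi$ and~$\sigma^*$.
\end{theorem}

\begin{proof}
A sequence is in $\MeanInf$ if and only if for every $\epsilon>0$ there is a $K$
such that, for all $n$, its first $n$ rewards sum to at least $-\epsilon n-K$ in
each dimension. This condition is prefix-independent. It is preserved by
interleaving, since the constants $K$ add up. So Theorem~\ref{thm:half} applies to
$\MeanInf$.

The right inequality of \eqref{eq:saddle} passes to $\MeanSup$ because
$\MeanInf\subseteq\MeanSup$. The left one passes because, in the finite chain of
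$\sigma$ and $\pi$, the averages converge almost surely by (F1) and (F2).
\end{proof}

From now on, good sets and certificates refer to $\Omega=\MeanInf$.

\subsection{Computing the good sets in MDPs}

Fix $\tau\in\Pi^{PM}$, which turns the game into an MDP with moves $E_\tau$. A
\emph{flow} is a function $f:S\times A\to\mathbb R_{\ge0}$ that vanishes outside
$E_\tau$ and satisfies
\begin{compactenum}[(E1)]
\item $\sum_a f(t,a)=\sum_{s,a}f(s,a)\cdot\delta(s,a)(t)$ for all $t\in S$, and
\item $\sum_{s,a}f(s,a)\cdot\rwd(s)\ge0$ in every dimension.
\end{compactenum}
Sums and positive multiples of flows are flows. A flow \emph{spans} a set $C$ if
$C$ is both the set of sources of its support and a bottom component of its
support.

\begin{lemma}\label{lem:mdp}
A set is $\tau$-good if and only if some flow spans it. The set $W_\tau$ can be
computed in polynomial time.
\end{lemma}

\begin{proof}
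Let $C$ be $\tau$-good, with witnesses $\sigma$ and~$R$. Let $f(s,a)$ be the
probability of the move $(s,a)$ under the stationary distribution of~$R$.
Stationarity gives (E1), fact (F2) gives (E2), and $f$ spans~$C$.

Conversely, let $f$ span~$C$. In each $s\in C$, play $a$ with probability
proportional to $f(s,a)$. In the states of $\mi$ this agrees with~$\tau$. Then $C$
is a closed recurrent set, and by (E1) its stationary distribution is proportional
to $\sum_a f(s,a)$. By (E2) and (F2), $C$ is $\tau$-good.

\ipar{Algorithm.}
Start with $E=E_\tau$. A move $(s,a)\in E$ is \emph{justified} if there is a flow
with $f(s,a)\ge1$ that uses only moves of $E$ whose source lies in the strongly
connected component of $s$ in the graph of~$E$. This is a linear feasibility
problem. While some move is not justified, delete it from~$E$. At the end, output
the sources of~$E$. There are at most $|S||A|$ deletions, so the running time is
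polynomial.

\ipar{Correctness.}
Let $f$ span a set~$C$. As long as $E$ contains the support of~$f$, the set $C$
lies in one component, and multiples of $f$ justify all moves of the support. So
none of these moves is ever deleted, and the output contains~$W_\tau$.

Conversely, let $K$ be the final component of an output state. Every state of $K$
is the source of a move of~$E$. Add up the flows that justify the moves of $E$
with source in~$K$. The sum is a flow whose support is exactly this set of moves.
By (E1) none of these moves can leave~$K$. So the sum spans $K$, and
$K\subseteq W_\tau$.
\end{proof}

\subsection{Complexity in stochastic games}

\begin{theorem}\label{thm:conp}
For stochastic games with objective $\MeanInf$ or $\MeanSup$, where $\ma$ uses
finite-memory strategies and $\mi$ uses either finite-memory or arbitrary
strategies, the value problem and the value-strategy problem are coNP-complete.
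Hardness holds already for $\lambda=1$ and deterministic transitions.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:mp}, all these problems ask whether $v(s)\ge\lambda$, where
$(\pi,v)$ is a minimal certificate.

\ipar{Upper bound.}
We have $v(s)<\lambda$ if and only if some certificate $(\tau,u)$ has
$u(s)<\lambda$. In one direction take $(\pi,v)$ itself. In the other,
\eqref{eq:saddle} and Lemma~\ref{lem:sound} give
$v(s)\le\PP^{\sigma^*,\tau}_s(\MeanInf)\le u(s)$. So, to recognize a negative
instance, guess $\tau$, compute $W_\tau$ by Lemma~\ref{lem:mdp}, and check that
the minimum of $u(s)$ subject to (C1), (C2) and $0\le u\le1$ is below~$\lambda$.
This last step is a linear program.

\ipar{Lower bound.}
Given a 3-CNF formula, consider the following game. In the initial state $s$,
player~$\ma$ moves to a clause. There $\mi$ moves to one of its literals, and the
play returns to~$s$. (Duplicate actions so that all states have the same action
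set.) There is one dimension for each variable and one for its negation. The state
of a literal $\ell$ has reward $1$ in dimension $\ell$ and $-1$ in
dimension~$\neg\ell$. All other rewards are~$0$.

If the formula has a satisfying assignment, let $\mi$ always pick a true literal.
The total reward over the dimensions of the false literals then drops by $1$ every
three steps. So $\MeanInf$ fails, and $v(s)=0$.

If the formula is unsatisfiable, then the optimal memoryless strategy $\pi$ picks
complementary literals in some two clauses. By alternating between these clauses,
$\ma$ keeps all sums bounded and wins against~$\pi$. So $v(s)=1$ by
\eqref{eq:saddle}.
\end{proof}

\section{Conclusion}

Finite-memory determinacy for prefix-independent shuffle-closed objectives follows
from two observations. A minimal certificate provides a safe response to every
memoryless strategy of $\mi$, and every play splits into threads consistent with
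such strategies. For generalized mean-payoff objectives, the same certificate
gives membership in coNP. The strategy $\sigma^*$ serves only to prove that the
certificate is tight, and the algorithm never builds it. Its pointers can take
doubly exponentially many values, so the construction does not yield the
exponential memory bound stated separately in~\cite{CD16}.

\end{document}
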